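# CLUSTER SETS OF SAMPLE SOLUTIONS TO CONVEX STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epi-consistency implies that the cluster points of sample solutions to a convex stochastic program are optimal. We determine which sets of optimal points can be the cluster set. The programs are in $\mathbb R^n$, $n\ge3$, and have a bounded optimal set, a square-integrable subgradient of mean zero, and no two optimal points whose costs agree almost surely. Under a growth condition of power type, the cluster set contains all extreme points of the optimal set and lies in the closure of the union of its faces of dimension at most two. Every closed set between these bounds occurs. For slower growth, an exact integral test gives the dimension that replaces two. If only a moment of order less than two is required, every nonempty closed subset of an optimal set of codimension at least two occurs. For linear recourse problems with rational coefficients and an integrable random right-hand side, under the same conditions on the optimal set, the cluster set is exactly the union of the faces of dimension at most two.

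**Keywords:** epi-consistency, sample average approximation, nonunique solutions, faces of convex sets, random walks

## 1. Introduction.

Consider the convex stochastic program

$$\text{minimize } Ef(x):=\int f(\xi,x)\,P(d\xi)\ \text{ over } x\in\mathbb R^n,\tag{1.1}$$

and its approximation from independent observations $\xi_1,\xi_2,\dots$ with law $P$,

$$\text{minimize } E^\nu f(x):=\frac1\nu\sum_{i=1}^\nu f(\xi_i,x)\ \text{ over } x\in\mathbb R^n.\tag{1.2}$$

Let $S$ and $S^\nu$ be their solution sets. The *cluster set* $L=\limsup_\nu S^\nu$ consists of all limits of subsequences of sample solutions. King and Wets [**10**] showed that one integrable subgradient, at a point where $Ef$ is finite, makes $E^\nu f$ epi-converge to $Ef$. It follows that

$$L\subset S\quad\text{with probability one.}\tag{1.3}$$

They argued that this has to take the place of classical consistency, since constrained problems cannot be expected to have unique solutions. Our purpose is to find out how far (1.3) can be improved.

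Under their hypotheses there is in general no room for improvement. If $S$ is compact and convex, of codimension at least two, then every nonempty closed subset of $S$ is the cluster set of some program with optimal set $S$. The subgradient can have a finite moment of any prescribed order less than two (Theorem 3.5).

A second moment changes the answer. Suppose that $n\ge3$, that there is a square-integrable subgradient of mean zero, that $S$ is bounded, and that no two points of $S$ have almost surely equal costs. Let $\Sigma_j$ be the closure of the union of the faces of $S$ of dimension at most $j$. If the cost grows away from $S$ at least like some power of the distance, in the sense defined in Section 2, then

$$\Sigma_0\subset L\subset\Sigma_2 .\tag{1.4}$$

Conversely, for every compact convex $S$, every closed set satisfying (1.4) is a cluster set. For a general growth function $\varphi$, both statements hold with $\Sigma_{\min(\kappa,n-1)}$ in place of $\Sigma_2$, where $\kappa$ is the least integer $j\ge2$ such that

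$$\int_0^1 t^{\,j-2}\log^+\frac1{\varphi(t)}\,dt<\infty .\tag{1.5}$$

These are Theorems 2.5 and 3.4. Thus sample solutions approach every vertex of an optimal polytope infinitely often, and the exact growth condition that keeps them from clustering inside its proper three-dimensional faces is the integrability of $\log\varphi$ at zero. In Section 4 we show that $L=\Sigma_2$ for linear recourse problems with rational coefficients and an integrable random right-hand side. There we keep the two conditions on $S$, but need neither a growth condition nor relatively complete recourse.

The number two comes from Pólya's theorem on recurrence. On $S$ the sample objective is affine, and its slope is a normalized random walk. A sample solution can approach a face only when the walk is nearly normal to that face. For a face of dimension $j$, this is a condition of codimension $j$.

The hypotheses for (1.3) were weakened by Artstein and Wets [**2**] and by Hess [**8**], with the same conclusion. The closest results on nonunique solutions are the following. Feldman and Tucker [**7**] showed that sample quantiles oscillate across an interval of population quantiles. Shapiro and Homem-de-Mello [**16**] showed that $S^\nu$ is eventually a face of $S$ for polyhedral problems with finitely many scenarios. Limit laws with nonunique solutions appear in Shapiro [**15**] and in Klatt, Munk and Zemel [**11**]; the first inclusion in (1.4) rests on the same Gaussian approximation as [**15**]. For Fréchet means, Evans and Jaffe [**6**] study when a one-sided strong law can be made two-sided, and Blanchard and Jaffe [**3**] find the tolerance at which approximate minimizers recover the whole optimal set. We know of no earlier version of the second inclusion in (1.4), of the test (1.5), or of the converses. Our random walk estimates are modeled on the tests of Dvoretzky and Erdős [**4**] and of Itô and McKean [**9**].

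## 2. Bounds on the Cluster Set.

We use [**12**] for convex analysis and [**14**] for normal integrands and measurability. The closed unit ball is $\mathbb B$, and $\sigma_S$ is the support function of $S$. The letter $C$ denotes a positive constant that may change from line to line.

A *face* of a compact convex set $S$ is a convex subset that contains every segment of $S$ whose relative interior it meets. The set $S$ is a face of itself, and each point of $S$ lies in the relative interior of exactly one face. Thus $\Sigma_0$ is the closure of the set of extreme points, and $\Sigma_j=S$ for $\dim S\le j\le\infty$.

We shall need Esseen's concentration bound [**5**]. If $X_\nu$ is a random walk in a $k$-dimensional Euclidean space, and its step distribution is not carried by an affine hyperplane, then

$$\sup_x\Pr\{|X_\nu-x|\le\rho\}\le C(\rho/\sqrt\nu)^k\qquad(\rho\ge1).\tag{2.1}$$

Let $f:\Xi\times\mathbb R^n\to(-\infty,+\infty]$ be a convex normal integrand. Our assumptions are these.

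**(A1)** There are a point $\bar x$ with $f(\cdot,\bar x)$ integrable and a measurable selection $u(\xi)\in\partial f(\xi,\bar x)$ with $Eu=0$ and $E|u|^2<\infty$.

**(A2)** The set $S=\operatorname{argmin}Ef$ is nonempty and bounded.

**(A3)** For distinct $x,y\in S$, one has $P\{f(\xi,x)\ne f(\xi,y)\}>0$.

Translate so that $\bar x=0$, and put

$$g(\xi,x)=f(\xi,x)-f(\xi,0)-\langle u(\xi),x\rangle\ge0,\qquad U_\nu=-\sum_{i=1}^\nu u(\xi_i).$$

Then $S=\{x\mid Eg(x)=0\}$ is compact and convex, and contains $0$. Problem (1.2) amounts to minimizing

$$\Phi_\nu(x)=\sum_{i=1}^\nu g(\xi_i,x)-\langle U_\nu,x\rangle .\tag{2.2}$$

For almost every $\xi$, the function $g(\xi,\cdot)$ vanishes on a countable dense subset of $S$, and hence on all of $S$ by lower semicontinuity. Let $M$ be the span of $S$, let $k=\dim M$, and let $\pi$ be the orthogonal projection onto $M$. Assumption (A3) says that the covariance of $\pi u$ is positive definite on $M$.

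Since $g$ may be infinite with very small probability, the growth of $Eg$ need not be visible in a sample. We therefore measure growth through the epi-sum of $g$ and the norm,

$$\hat g(\xi,x)=\inf_y\{g(\xi,y)+|x-y|\}.$$

This function is convex and 1-Lipschitz in $x$, has the same zeros as $g$, and satisfies $0\le\hat g\le\min\{g,\operatorname{dist}(\cdot,S)\}$.

**Definition.** A *growth function* is a convex function $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi(0)=0$, $\varphi(t)>0$ for $t>0$, and $\varphi(t)=O(t^2)$ as $t\to0$. Its *index* $\kappa$ is the least integer $j\ge2$ satisfying (1.5), or $\infty$ if there is none. The program *has growth* $\varphi$ if

$$E\hat g(x)\ge\varphi(\operatorname{dist}(x,S))\quad\text{for all $x$ in a neighborhood of }S.$$

Every program satisfying (A1) and (A2) has some growth function. Indeed, $\psi(t)=\min\{E\hat g(x)\mid\operatorname{dist}(x,S)=t\}$ is positive for $t>0$, nondecreasing, and at most $t$, so $\varphi(t)=\int_0^t\psi$ will do.

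Positive multiples of $t^p$, $p\ge2$, have index $2$. A growth function equal to $\exp(-t^{-\alpha})$ near zero has index $2+\lfloor\alpha\rfloor$. For any $a>0$ and any integer $j\ge2$,

$$\sum_{l\ge1}\big[\varphi^{-1}(2^{-al})\big]^{j-1}<\infty\quad\Longleftrightarrow\quad j\ge\kappa,\tag{2.3}$$

because the sum equals $(j-1)\int_0^\infty t^{j-2}\lfloor a^{-1}\log_2^+(1/\varphi(t))\rfloor\,dt$.

When the constraints are deterministic, the index can be read from $Ef$ itself.

**Proposition 2.1.** *Let $f=f_0$ on a fixed closed convex set $K$, and $f=+\infty$ off $K$, where $f_0(\xi,\cdot)$ is finite and convex on $\mathbb R^n$ and each $f_0(\cdot,x)$ is square integrable. Suppose that (A2) holds and that $Ef-\min Ef\ge\varphi(\operatorname{dist}(\cdot,S))$ near $S$, for a growth function $\varphi$. Then (A1) holds, and the program has growth $\varphi(t/2)^2/C$, which has the same index as $\varphi$.*

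**Proof.** By convexity, $f_0(\xi,\cdot)$ has a square-integrable Lipschitz constant on each bounded set. Fix $\bar x\in S$. Every subgradient of $Ef_0$ at $\bar x$ is the mean of a selection of $\partial f_0(\xi,\bar x)$ [**13**]. So there is a selection $u_0$ with $-Eu_0$ normal to $K$ at $\bar x$, and $u=u_0-Eu_0$ satisfies (A1).

Let $\Lambda(\xi)\ge1$ be a square-integrable Lipschitz constant of $g(\xi,\cdot)$ on $K\cap(S+2\mathbb B)$. Let $t=\operatorname{dist}(x,S)\le1$ be small, and let $x'$ be the projection of $x$ onto $K$. The infimum defining $\hat g(\xi,x)$ is attained at some $y\in K$ with $|x-y|\le t$. Both $|x-x'|$ and $|x'-y|$ are at most $|x-y|$. Hence

$$|x-x'|\le\hat g(\xi,x),\qquad g(\xi,x')\le\Lambda(\xi)\hat g(\xi,x).$$

If $|x-x'|\ge t/2$, then $E\hat g(x)\ge t/2$. Otherwise, since $\hat g(\xi,x)\le1$, the Cauchy–Schwarz inequality gives $\varphi(t/2)^2\le(Eg(x'))^2\le E\Lambda^2\cdot E\hat g(x)$. $\square$

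For the rest of this section we assume (A1)–(A3) and growth $\varphi$. We also allow inexact solutions: $S^\nu$ is the set of $\varepsilon^\nu$-minimizers of $E^\nu f$, where the tolerances are nonrandom and

$$0\le\varepsilon^\nu\le C\nu^{-\gamma}\quad\text{for some }\gamma\in(\tfrac12,1].\tag{2.4}$$

Put $\delta_\nu=\varphi^{-1}(\nu^{-1/4})$, which decreases to zero.

**Lemma 2.2.** *With probability one, for all large $\nu$, the set $S^\nu$ is nonempty and contained in $S+\delta_\nu\mathbb B$. If $x\in S^\nu$ and $y$ is its projection onto $S$, then*

$$\sigma_S(\pi U_\nu)-\langle\pi U_\nu,y\rangle\le\operatorname{dist}(x,S)\,|U_\nu|+\nu\varepsilon^\nu.\tag{2.5}$$

**Proof.** Apply Hoeffding's inequality on a $1/\nu$-net of $S+\mathbb B$ with $O(\nu^n)$ points. By the Borel–Cantelli lemma, eventually $|E^\nu\hat g-E\hat g|\le\nu^{-1/3}$ on $S+\mathbb B$. By the Marcinkiewicz–Zygmund law, eventually $|U_\nu|\le\nu^{2/3}$. Thus, for large $\nu$,

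$$\Phi_\nu(x)/\nu\ge\nu^{-1/4}-C\nu^{-1/3}>\varepsilon^\nu\quad\text{whenever }\operatorname{dist}(x,S)=\delta_\nu .$$

Since $\Phi_\nu$ is convex and lower semicontinuous, and $\Phi_\nu(0)=0$, the first assertion follows. For $x\in S^\nu$ and $s\in S$ we have

$$-\langle U_\nu,x\rangle\le\Phi_\nu(x)\le-\langle U_\nu,s\rangle+\nu\varepsilon^\nu,$$

which gives (2.5). $\square$

The next lemma is a covering form of a known fact: the set where a convex function has subdifferentials of dimension at least $m$ has codimension at least $m$. Compare [**1**].

**Lemma 2.3.** *Let $z\in S$ and $\operatorname{dist}(z,\Sigma_{m-1})>3r>0$. Let $\Gamma$ be the closed cone of all $w\in M$ that are normal to $S$ at some point of $S\cap(z+2r\mathbb B)$. Then for $0<\rho\le1$, the set $\Gamma\cap\mathbb B$ is covered by at most $C\rho^{m-k}$ balls of radius $\rho$.*

**Proof.** Let $w\in\Gamma$ be normal at $y\in z+2r\mathbb B$, and let $F_w$ be the face of $S$ on which $\langle w,\cdot\rangle$ is maximal. Given a subspace $V$ of dimension less than $m$, choose an extreme point $y'$ of $F_w\cap(y+V^\perp)$. The smallest face of $S$ containing $y'$ lies in $F_w$, and its direction space meets $V^\perp$ only in $0$. Its dimension is therefore less than $m$, so $|y'-y|\ge r$.

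Start with $V=\{0\}$ and enlarge $V$ by $y'-y$ at each step. This produces orthonormal vectors $e_1,\dots,e_m$ with $y+re_i\in F_w$. So $F_w$ contains an $m$-simplex of fixed size and shape, and its open $\rho/2$-neighborhood in $M$ has volume at least $\rho^{k-m}/C$.

If $s\in F_w$ and $s'\in F_{w'}$, then $\langle s-s',w-w'\rangle\ge0$, whence $|(s+w)-(s'+w')|\ge|w-w'|$. As $w$ runs over a $\rho$-separated subset of $\Gamma\cap\mathbb B$, the open $\rho/2$-neighborhoods of the sets $F_w+w$ are therefore disjoint. They all lie in $S+2\mathbb B$, so there are at most $C\rho^{m-k}$ of them. A maximal separated subset gives the cover. $\square$

**Lemma 2.4.** *Let $3\le m\le k$, and let $\Gamma\subset M$ be a closed cone with the covering property of Lemma 2.3. Let $\eta_\nu\ge\nu^{-1/2}$ be nonincreasing, with $\sum_l\eta_{2^l}^{\,m-2}<\infty$. Then with probability one*

$$\operatorname{dist}(\pi U_\nu,\Gamma)>\eta_\nu(|U_\nu|+\sqrt\nu)\quad\text{for all large }\nu .$$

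**Proof.** Take $N=2^l$ so large that $\eta:=\eta_N\le1$. Let $B_N$ be the event that $\operatorname{dist}(\pi U_\nu,\Gamma)\le\eta(|U_\nu|+\sqrt\nu)$ for some $\nu\in[N,2N]$. Write

$$X_1=U_{N/2},\qquad X_2=U_N-U_{N/2},\qquad Y_s=U_{N+s}-U_N .$$

By symmetry, $\Pr(B_N)\le2\Pr(B_N')$, where $B_N'=B_N\cap\{|X_1|\le|X_2|\}$. Put

$$R=2+\big(2|X_2|+\max_{s\le N}|Y_s|\big)/\sqrt N .$$

Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $s>\tau_i$ with $|Y_s-Y_{\tau_i}|>\eta\sqrt N$. Let $J$ be the number of indices $i$ with $\tau_i\le N$. The path $(Y_s)_{s\le N}$ is covered by $J$ balls of radius $\eta\sqrt N$.

On $B_N'$, some $\pi U_\nu$ with $\nu\in[N,2N]$ is within $\eta R\sqrt N$ of $\Gamma\cap2R\sqrt N\,\mathbb B$. Hence $\pi X_1$ lies in one of at most $CJ\eta^{m-k}$ balls of radius $4\eta R\sqrt N\ge1$. These balls are determined by the steps after time $N/2$. By (2.1), the conditional probability of $B_N'$ given those steps is at most

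$$CJ\eta^{m-k}(\eta R)^k=C\eta^mJR^k.\tag{2.6}$$

We next bound $J$ and $R$. By Kolmogorov's inequality, each of the independent gaps $\tau_{i+1}-\tau_i$ exceeds $\eta^2N/(2E|u|^2)$ with probability at least $1/2$. So $J$ is stochastically dominated by the number of fair coin tosses needed to obtain $\lceil2E|u|^2\eta^{-2}\rceil$ heads. Hence $EJ^2\le C\eta^{-4}$.

Let $D$ be the event that all steps with index in $(N/2,2N]$ have length at most $\sqrt N$. The truncated step $u\mathbf 1_{\{|u|\le\sqrt N\}}$ has mean of length at most $E|u|^2/\sqrt N$, and moment of order $2k$ at most $N^{k-1}E|u|^2$. The inequalities of Rosenthal and Doob then give $E(R^{2k}\mathbf 1_D)\le C$.

Applying the Cauchy–Schwarz inequality to (2.6) on $D$, we obtain

$$\Pr(B_N)\le4N\,P\{|u|^2>N\}+C\eta^{m-2}.$$

Both terms are summable over $N=2^l$, and the Borel–Cantelli lemma applies. $\square$

**Theorem 2.5.** *Assume (A1)–(A3), growth $\varphi$ of index $\kappa$, and tolerances satisfying (2.4). Then $L=\limsup S^\nu$ is almost surely equal to a nonrandom closed set, and*

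$$\Sigma_0\subset L\subset\Sigma_\kappa .$$

*If $n\ge3$, then also $L\subset\Sigma_{n-1}$. Moreover, with probability one, every sequence with $x^\nu\in S^\nu$ for large $\nu$ clusters at every point of $\Sigma_0$.*

**Proof.** For each rational open ball, the event that $S^\nu$ meets it infinitely often has probability zero or one, by the Hewitt–Savage law. These events determine $L$, so $L$ is nonrandom. Lemma 2.2 gives $L\subset S$, and settles the case $k=0$.

*The lower bound.* Let $z$ be the unique maximizer over $S$ of $\langle v,\cdot\rangle$, where $v\in M$, and let $r>0$. By compactness there is $\eta>0$ such that

$$|w-v|<\eta,\quad y\in S,\quad\sigma_S(w)-\langle w,y\rangle\le\eta\qquad\Longrightarrow\qquad|y-z|<r .$$

For large $R$, the central limit theorem and (A3) show that the events

$$\{|\pi U_\nu/\sqrt\nu-v|<\eta,\ \ |U_\nu|<R\sqrt\nu\}\tag{2.7}$$

have probabilities with a positive lower limit. They therefore occur infinitely often with positive probability, and hence with probability one. At such times the right side of (2.5) is $o(\sqrt\nu)$. Thus $S^\nu\subset z+2r\mathbb B$ infinitely often. By Straszewicz's theorem ([**12**], Theorem 18.6), countably many exposed points $z$ are dense in $\Sigma_0$. This proves the lower bound and the last assertion.

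*The upper bound.* Let $z\in S\setminus\Sigma_\kappa$. Put $m=\kappa+1$, so that $3\le m\le k$, and take $r$ and $\Gamma$ as in Lemma 2.3. Suppose that $\nu$ is large and that $x\in S^\nu$ satisfies $|x-z|\le r$. Its projection $y$ onto $S$ also satisfies $|y-z|\le r$.

Let $\Delta$ be the right side of (2.5). We claim that $\operatorname{dist}(\pi U_\nu,\Gamma)\le\Delta/r$. This is clear if $\Delta=0$. Otherwise we use the perturbation argument of Brøndsted and Rockafellar. Let $y'$ maximize

$$\langle\pi U_\nu,s\rangle-(\Delta/r)|s-y|\quad\text{over }s\in S.$$

Comparison with $s=y$ gives $|y'-y|\le r$. The optimality condition puts $\pi U_\nu$ within $\Delta/r$ of a vector of $M$ that is normal to $S$ at $y'$. This proves the claim.

Consequently

$$\operatorname{dist}(\pi U_\nu,\Gamma)\le\eta_\nu(|U_\nu|+\sqrt\nu),\qquad\eta_\nu:=C(\delta_\nu+\nu^{1/2-\gamma}),$$

where we may take $C\ge1$. By (2.3), $\sum_l\eta_{2^l}^{\,\kappa-1}<\infty$. Lemma 2.4 shows that this inequality holds only finitely often, so $z\notin L$.

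Finally, let $n\ge3$ and $z\in S\setminus\Sigma_{n-1}$. Then $k=n$, and $z+2r\mathbb B\subset S$ for some $r>0$. If $S^\nu$ meets $z+r\mathbb B$, then (2.5) gives $r|U_\nu|\le\nu\varepsilon^\nu$. This happens only finitely often, by Lemma 2.4 with $\Gamma=\{0\}$, $m=n$ and $\eta_\nu=C\nu^{1/2-\gamma}$. $\square$

**Remark.** The exponent in (2.4) cannot be lowered to $1/2$. For $\varepsilon^\nu=\nu^{-1/2}$, the proof of Lemma 2.2 still applies and gives $\min\Phi_\nu\ge-\sigma_S(\pi U_\nu)-\delta_\nu|U_\nu|$. At the large times when (2.7) holds with $v=0$ and $\eta$ small, we then have $S\subset S^\nu$. So $L=S$.

## 3. Programs with a Prescribed Cluster Set.

From now on $\varepsilon^\nu=0$. Our examples have the form

$$f(\xi,x)=h(x)-\langle\xi,x\rangle,\tag{3.1}$$

where $h$ is finite and convex, and $\xi$ has mean zero and a density on $\mathbb R^n$. Here $U_\nu=\xi_1+\dots+\xi_\nu$ and $S^\nu=\partial h^*(w^\nu)$, where $w^\nu=U_\nu/\nu$. It is therefore convenient to construct the conjugate of $h$.

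Fix a nonempty compact convex set $S$ and a growth function $\varphi$. Take nonempty compact convex sets $K_m\subset S$ and positive numbers $s_m\to0$, indexed by an infinite set of positive integers. Define the *gains*

$$G_m(w)=\sigma_{K_m}(w)-\sigma_S(w)+s_m|w|-\varphi(s_m),$$

and let $h$ be the conjugate of the finite convex function

$$H(w)=\sigma_S(w)+\max\{0,\sup_mG_m(w)\}+\big(\max\{0,|w|-1\}\big)^2.\tag{3.2}$$

**Lemma 3.1.** *The function $h$ is finite. The program (3.1) has optimal set $S$, satisfies (A3), and has growth $\varphi$ with $u=-\xi$. With probability one, each $S^\nu$ is a single point $x^\nu$, and for all large $\nu$ one of the following holds:*

*(a) no gain is positive at $w^\nu$, and $x^\nu$ is an extreme point of $S$;*

*(b) there is a largest gain at $w^\nu$, it is positive, and $\operatorname{dist}(x^\nu,K_m)\le s_m$ for each $m$ attaining it.*

**Proof.** The function $H$ is superlinear, so $h$ is finite. Since $H(0)=0$ and $H\ge\sigma_S$, we have $h\ge0$, with $h=0$ on $S$. Thus $g=h$, and

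$$\hat g(x)=\sup_{|w|\le1}\{\langle w,x\rangle-H(w)\}.$$

Let $t=\operatorname{dist}(x,S)>0$ be so small that the right derivative $\varphi'(t)$ is at most one. Let $y$ be the projection of $x$ onto $S$, and take $w=\varphi'(t)(x-y)/t$. Then $\langle w,x\rangle-\sigma_S(w)=t|w|$, while every gain is at most the nonnegative number $t|w|-\varphi(t)$. Hence $\hat g(x)\ge\varphi(t)$. By convexity, $h$ vanishes only on $S$. Assumption (A3) holds because $\xi$ has a density.

The function $H$ is differentiable almost everywhere, and $w^\nu$ has a density. So almost surely $S^\nu=\{\nabla H(w^\nu)\}$ for all $\nu$. Eventually $|w^\nu|<1$. If no gain is positive, then $\sigma_S$ touches $H$ from below at $w^\nu$. The face $\partial\sigma_S(w^\nu)$ then equals $\{x^\nu\}$, which is (a).

Otherwise a largest gain exists, because $G_m(w)\le s_m|w|\to0$. The corresponding function $\sigma_{K_m+s_m\mathbb B}-\varphi(s_m)$ touches $H$ from below at $w^\nu$. Hence $x^\nu\in K_m+s_m\mathbb B$, which is (b). $\square$

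To make a chosen gain the largest, the walk must pass close to the normals of $S$ at $K_m$. We isolate the second moment argument, which is used again in Section 4.

**Lemma 3.2.** *Let $X_\nu$ be a random walk with square-integrable steps of mean zero and natural filtration $\mathcal F_\nu$, and let $A_\nu$ be an event determined by $X_\nu$. Let $d\ge0$ be an integer. Write $N=4^l$, and suppose that for all large $l$ there is $\rho_l\in[1/(C\sqrt N),1]$ such that*

$$\Pr(A_\nu\mid\mathcal F_{N/2})\ge\rho_l^d/C\quad\text{on }\{|X_{N/2}|\le\sqrt N\},\qquad N<\nu\le2N,\tag{3.3}$$

$$\Pr(A_\mu\mid\mathcal F_\nu)\le C\Big(\frac{\rho_l^2N}{\mu-\nu}\Big)^{d/2},\qquad N<\nu<\mu\le2N.\tag{3.4}$$

*If $d\le2$, or if $\sum_l\rho_l^{d-2}=\infty$, then almost surely $A_\nu$ occurs for infinitely many $\nu$ in the blocks $(N,2N]$.*

**Proof.** Let $Z_l$ count the events that occur in $(N,2N]$. By (3.4),

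$$E(Z_l^2\mid\mathcal F_{N/2})\le\Theta_l\,E(Z_l\mid\mathcal F_{N/2}),\qquad\Theta_l=1+2\sum_{s=1}^N\min\{1,C(\rho_l^2N/s)^{d/2}\}.$$

We have $\Theta_l\le Cl\rho_l^dN$ if $d\le2$, and $\Theta_l\le C\rho_l^2N$ if $d\ge3$. By (3.3) and the Cauchy–Schwarz inequality,

$$\Pr(Z_l>0\mid\mathcal F_{N/2})\ge p_lI_l,$$

where $I_l$ is the indicator of $\{|X_{N/2}|\le\sqrt N\}$, and $p_l$ is $1/(Cl)$ or $\rho_l^{d-2}/C$ in the two cases. In both cases $\sum p_l=\infty$.

By the central limit theorem, $\liminf EI_l>0$. The ratio of the partial sums of $p_lI_l$ and of $p_l$ lies in $[0,1]$, so by Fatou's lemma its upper limit has positive mean. Hence $\sum p_lI_l=\infty$ with positive probability. Since $Z_{l-1}$ is $\mathcal F_{N/2}$-measurable, Lévy's conditional Borel–Cantelli lemma shows that $Z_l>0$ infinitely often with positive probability. The Hewitt–Savage law makes this probability one. $\square$

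The ratio $\varphi(t)/t$ increases continuously and strictly from zero. For large $\nu$, define $t_\nu$ by

$$\varphi(t_\nu)=t_\nu/(4\sqrt\nu).$$

Then $t_\nu$ decreases to zero. Because $\varphi(t)=O(t^2)$, for large $\nu$ we have

$$t_\nu\ge1/(C\sqrt\nu),\quad\text{and consequently}\quad t_\nu\ge\varphi^{-1}(\nu^{-2}).\tag{3.5}$$

**Lemma 3.3.** *Let $\xi$ be standard normal. Let $z$ lie in the relative interior of a face of $S$ of dimension $d\le\min(\kappa,n-1)$, and let $K=S\cap(z+r\mathbb B)$ with $r>0$. Then almost surely, for infinitely many $\nu$,*

$$\sigma_K(w^\nu)-\sigma_S(w^\nu)+t_\nu|w^\nu|-\varphi(t_\nu)\ge\tfrac12t_\nu|w^\nu|>0.\tag{3.6}$$

**Proof.** Let $V$ be the direction space of the face, so $V^\perp\ne\{0\}$. Let $\Gamma$ be the closed cone of vectors in $\mathbb R^n$ that are normal to $S$ at some point of $K$. We first show that $\Gamma$ contains the graph of a bounded function over a ball of $V^\perp$.

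The point $z$ is extreme in the slice $S'=S\cap(z+V^\perp)$, so $S'$ has an exposed point within $r/2$ of $z$. Choose an exposing vector in $V^\perp$ of length $3$, and a small closed ball $O\subset V^\perp$ around it. Then every $a\in O$ has $|a|\ge2$ and attains its maximum over $S'$ at some point $y\in K$. For such $a$, consider the concave function

$$p(e)=\sup\{\langle a,s\rangle\mid s\in S,\ s-z-e\in V^\perp\},\qquad e\in V.$$

Since $z$ is relatively interior to the face, $p$ is bounded on a fixed neighborhood of $0$, uniformly in $a\in O$. It therefore has a supergradient $-b$ at $0$ with $|b|\le C$. The supergradient inequality gives $\langle a+b,s-y\rangle\le0$ for all $s\in S$, so $a+b\in\Gamma$. Since $\Gamma$ is closed, there is a bounded Borel selection $b:O\to V$ with $a+b(a)\in\Gamma$.

Put $\theta=1/(4+4\operatorname{diam}S)$, $N=4^l$ and $\rho_l=\theta t_{2N}$. For $N<\nu\le2N$, let $A_\nu$ be the event

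$$U_\nu/\sqrt N\in\{a+e\mid a\in O,\ e\in V,\ |e-b(a)|\le\rho_l\}.$$

The set on the right lies in a fixed ball and has volume at least $\rho_l^d/C$. The lower bound for the Gaussian density on that ball gives (3.3). To obtain (3.4), condition also on the component of $U_\mu$ in $V^\perp$. The component in $V$ must then fall in a given ball of radius $\rho_l\sqrt N$, and its density is at most $(\mu-\nu)^{-d/2}$.

By (3.5), $\rho_l$ is in the required range. If $3\le d\le\kappa$, then (3.5) and (2.3), with $j=d-1$, give $\sum\rho_l^{d-2}=\infty$. By Lemma 3.2, infinitely many $A_\nu$ occur.

On $A_\nu$ we have $|w^\nu|\ge\nu^{-1/2}$ and $\operatorname{dist}(w^\nu,\Gamma)\le\theta t_\nu|w^\nu|$. The first inequality gives $\varphi(t_\nu)\le t_\nu|w^\nu|/4$. The second gives

$$\sigma_S(w^\nu)-\sigma_K(w^\nu)\le\operatorname{diam}S\cdot\operatorname{dist}(w^\nu,\Gamma)\le t_\nu|w^\nu|/4 .$$

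Together these imply (3.6). $\square$

We can now show that Theorem 2.5 lists all the restrictions on $L$.

**Theorem 3.4.** *Let $n\ge3$, let $S\subset\mathbb R^n$ be nonempty, compact and convex, and let $\varphi$ be a growth function of index $\kappa$. A closed set $L$ is the almost sure cluster set of some program with optimal set $S$ and growth $\varphi$, satisfying (A1)–(A3), if and only if*

$$\Sigma_0\subset L\subset\Sigma_{\min(\kappa,\,n-1)}.$$

*The program can be taken of the form (3.1), with $\xi$ standard normal and with almost surely unique sample solutions.*

**Proof.** Necessity is Theorem 2.5. For sufficiency, choose a sequence $\zeta_i\in L$ whose set of cluster points is $L$. Choose $z_i$ within $1/i$ of $\zeta_i$, in a face of dimension at most $\min(\kappa,n-1)$. Put $K^i=S\cap(z_i+i^{-1}\mathbb B)$.

We select consecutive disjoint windows of integers $[a_i,b_i]$, starting from a large $a_1$. Given $b_{i-1}$, take $a_i$ so large that

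$$t_{a_i}<\tfrac12t_{b_{i-1}},\qquad a_i^{-1/3}\le1/(4\sqrt{b_{i-1}}).\tag{3.7}$$

By Lemma 3.3 we may then take $b_i$ so large that, with probability at least $1-2^{-i}$, inequality (3.6) holds with $K=K^i$ for some $\nu\in[a_i,b_i]$. For $m\in[a_i,b_i]$, put $K_m=K^i$ and $s_m=t_m$, and define $h$ through (3.2). By Lemma 3.1, the program has optimal set $S$ and growth $\varphi$, and satisfies (A1)–(A3). Its gains obey

$$G_m(w)\le t_m\big(|w|-1/(4\sqrt m)\big).\tag{3.8}$$

Almost surely, $|w^\nu|\le\nu^{-1/3}$ for large $\nu$. By (3.8), the indices of the positive gains tend to infinity with $\nu$. Lemma 3.1 then shows that every cluster point of $(x^\nu)$ belongs to $\Sigma_0$ or is a cluster point of $(z_i)$. In either case it belongs to $L$.

Conversely, by the Borel–Cantelli lemma, for every large $i$ there is $\nu\in[a_i,b_i]$ with $G_\nu(w^\nu)\ge t_\nu|w^\nu|/2>0$. By (3.7) and (3.8), at this time the gains from earlier windows are nonpositive, and those from later windows are less than $t_\nu|w^\nu|/2$. The largest gain therefore comes from window $i$, and

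$$|x^\nu-\zeta_i|\le2/i+t_{a_i}.$$

So every point of $L$ is a cluster point. $\square$

For example, let $S$ be a three-dimensional cube in $\mathbb R^4$. With growth $\exp(-1/t)$, the cluster set can consist of the eight vertices and the center. With growth $\exp(-t^{-\alpha})$, $0<\alpha<1$, the center is never a cluster point.

The next theorem shows that both bounds depend on the second moment in (A1).

**Theorem 3.5.** *Let $S\subset\mathbb R^n$ be compact and convex, with $\dim S\le n-2$. Let $L\subset S$ be nonempty and closed, and let $1\le q<2$. There is a program of the form (3.1), with $E|\xi|^q<\infty$ and optimal set $S$, whose cluster set is almost surely $L$. It satisfies (A3), has growth $t^p$ for some $p\ge2$, and has almost surely unique sample solutions.*

**Proof.** Assume $0\in S$, and let $M$ and $\pi$ be as before. Choose $\beta\in(q,2)$, and then $p\ge2$ with

$$\frac p{p-1}\Big(1-\frac1\beta\Big)<\frac12.\tag{3.9}$$

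Let $\xi$ have independent components in $M$ and $M^\perp$, the first standard normal and the second isotropic $\beta$-stable. Let $Z_\nu$ be the component of $U_\nu$ in $M^\perp$, and let $d=\dim M^\perp\ge2$.

Almost surely $|Z_\nu|=\nu^{1/\beta+o(1)}$. The upper bound is the Marcinkiewicz–Zygmund law. The lower bound is a weak form of Takeuchi's test [**18**], and can be checked as follows. Take $0<a<1/\beta$, a large $N$, and $\rho=(2N)^a$. After a first visit to $\rho\mathbb B$ during $[N,2N]$, each of the next $\lfloor\rho^\beta\rfloor$ positions lies in $2\rho\mathbb B$ with conditional probability at least $1/C$. The expected number of visits to $2\rho\mathbb B$ during $[N,3N]$ is at most $CN(\rho N^{-1/\beta})^d$. So the first visit has probability at most $C(\rho N^{-1/\beta})^{d-\beta}$, which is summable over $N=2^l$.

Put $r_\nu=|w^\nu|^{1/(p-1)}$. We have $|\pi w^\nu|\le\nu^{-1/2+o(1)}$ and $|w^\nu|=\nu^{1/\beta-1+o(1)}$. By (3.9), $|\pi w^\nu|=o(r_\nu^p)$.

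Choose $\zeta_i\in L$, $i\ge0$, with cluster set $L$. Apply Lemma 3.1 with $\varphi(t)=t^p$, $s_m=2^{-m}$, and $K_m=\{\zeta_i\}$ for $2^i\le m<2^{i+1}$. Uniformly in $m$,

$$G_m(w^\nu)=r_\nu^p\big(\lambda_m-\lambda_m^p+o(1)\big),\qquad\lambda_m=2^{-m}/r_\nu .$$

For large $\nu$, some $\lambda_m$ lies in $(1/4,1/2]$, where $\lambda-\lambda^p\ge1/8$. So alternative (b) holds, and any index $m(\nu)$ of largest gain has $1/16\le\lambda_{m(\nu)}\le1$. Hence $m(\nu)/\log\nu$ tends to a positive constant. In particular, $m(\nu)$ tends to infinity and visits every block $[2^i,2^{i+1})$ with $i$ large. The cluster set of $(x^\nu)$ is therefore $L$. $\square$

**Remark.** These examples satisfy the hypotheses of [**10**], Theorem 2.3. Taking $L$ to be one point, we see that under those hypotheses the sample solutions can converge almost surely to any prescribed point of such a set $S$. Under (A1)–(A3), they cannot converge unless $S$ is a single point.

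## 4. Application to Linear Programs with Recourse.

Consider the problem

$$\begin{aligned}&\text{minimize}\quad c'x+\int Q(\xi,x)\,P(d\xi)\quad\text{subject to}\quad Ax=b,\ x\ge0,\\&\text{where}\quad Q(\xi,x)=\inf\{q'y\mid Wy=Tx-\xi,\ y\ge0\},\end{aligned}\tag{4.1}$$

in which only the right-hand side $\xi$ is random. Let $f(\xi,x)$ equal $c'x+Q(\xi,x)$ when $x$ satisfies the first-stage constraints, and $+\infty$ otherwise. As in [**10**], the second stage may be infeasible for some $x$. We assume neither (A1) nor any particular growth, and the law of $\xi$ need not be discrete.

**Theorem 4.1.** *Suppose that $E|\xi|<\infty$, that (4.1) has a finite optimal value, and that (A2) and (A3) hold. Then $S$ is a polytope, and almost surely $L$ is a union of faces of $S$ with $\Sigma_0\subset L\subset\Sigma_2$. If the entries of $c,q,A,T,W$ are rational, then almost surely*

$$L=\Sigma_2 .$$

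**Proof.** *Structure of the problem.* Since the optimal value is finite, the dual of the second stage is feasible. Write its feasible set as the sum of a polytope and a finitely generated cone. By duality, $f(\xi,\cdot)$ is the maximum of finitely many affine functions, restricted by finitely many affine inequalities. The constant terms are integrable. The gradients are nonrandom, and can be taken rational when the listed data are rational.

Translate so that $0\in\operatorname{ri}S$. Let $u(\xi)$ be the gradient of the first affine function attaining the maximum at $0$. Define $g$, $U_\nu$, $\Phi_\nu$, $M$, $k$ and $\pi$ as in Section 2. For $x\in S$ we have $\langle Eu,x\rangle=-Eg(x)\le0$. Since $0\in\operatorname{ri}S$, it follows that $\pi Eu=0$ and that $Eg=0$ on $S$. Thus $g(\xi,\cdot)=0$ on $S$ outside one null set, which we discard. The steps of $\pi U_\nu$ take finitely many values and have mean zero. By (A3), their covariance is positive definite on $M$.

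Now $g(\xi,\cdot)$ is a maximum of affine functions $\ell$, one of which is zero, restricted by further affine inequalities $\ell\le0$. All these functions $\ell$ are nonpositive on $S$. Their gradients lie in a fixed finite set $D$, which we take to be symmetric. Hence $g(\xi,\cdot)$ vanishes on the polyhedron

$$\tilde S=\{x\mid\langle e,x\rangle\le\sigma_S(e)\text{ for all }e\in D\}\supset S,$$

and $Ef$ is affine there. A constraint of $\tilde S$ that is active at $0$ has $e\perp M$, and by symmetry it is an equality on $\tilde S$. So $0\in\operatorname{ri}\tilde S$. An affine function minimized at a relatively interior point is constant, and therefore $\tilde S=S$. Thus $S$ is a polytope. In the rational case, all its faces have rational direction spaces.

*Reduction to the random walk.* Let $F^\nu$ be the face of $S$ on which $\langle U_\nu,\cdot\rangle$ is maximal. We claim that almost surely

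$$L=\{s\in S\mid s\in F^\nu\text{ for infinitely many }\nu\}.\tag{4.2}$$

The functions $E^\nu f$ epi-converge almost surely to $Ef$ ([**10**], Theorem 3.1; see also [**2**]). Since they are convex and $S$ is bounded, the sets $S^\nu$ are eventually nonempty and uniformly bounded, and $L\subset S$ ([**14**], 7.32 and 7.33).

Fix $y,s\in S$ and $0<\lambda<1$. There is a neighborhood of $y$, independent of $\xi$, on which

$$g(\xi,x+\lambda(s-y))\le g(\xi,x).\tag{4.3}$$

Indeed, let $\ell$ be one of the affine functions above, with gradient $e$. If $\langle e,s-y\rangle\le0$, the displacement does not increase $\ell$. Otherwise $\langle e,y+\lambda(s-y)\rangle<\sigma_S(e)$, and so $\ell$ is negative at the displaced point for all $x$ near $y$. Since $D$ is finite, (4.3) follows. On the same neighborhood,

$$\Phi_\nu(x+\lambda(s-y))\le\Phi_\nu(x)-\lambda\langle U_\nu,s-y\rangle.\tag{4.4}$$

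Suppose that $x^\nu\in S^\nu$ and $x^\nu\to y$ along a subsequence. Applying (4.4) to each vertex $s$ shows that $y\in F^\nu$ for all large $\nu$ in that subsequence. Conversely, suppose that $s\in F^\nu$ along a subsequence. Pass to a further subsequence on which points $x^\nu\in S^\nu$ converge to some $y\in S$. By (4.4), eventually $x^\nu+\lambda(s-y)\in S^\nu$. Hence $y+\lambda(s-y)\in L$, and letting $\lambda\to1$ gives $s\in L$. This proves (4.2), and shows that $L$ is a union of faces.

*The faces that occur.* We may assume $k\ge1$. Let $F$ be a face of dimension $d$ with direction space $V$, and let $\Gamma_F$ be its normal cone in $M$. This cone has nonempty interior in $M\cap V^\perp$. By (4.2), a point of $\operatorname{ri}F$ lies in $L$ exactly when $\pi U_\nu\in\Gamma_F$ infinitely often.

For $d=0$, this happens almost surely, by the central limit theorem and the Hewitt–Savage law. For $d\ge3$, it requires the component of $U_\nu$ in $V$ to vanish infinitely often. By (2.1), that component vanishes with probability $O(\nu^{-3/2})$, which is summable. Hence $\Sigma_0\subset L\subset\Sigma_2$.

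Now let the data be rational, and let $d\in\{1,2\}$. The finitely many values of $\pi u$ are rational. The origin is a convex combination of them, and hence a rational convex combination. So $\Pr\{\pi U_p=0\}>0$ for some integer $p\ge1$. The walk $X_\nu=\pi U_{p\nu}$ is then strongly aperiodic on the group $\Lambda$ generated by its steps, which is a rational lattice of full rank in $M$. By the local limit theorem ([**17**], P7.9), for each fixed $R$ and all large $\nu$,

$$\Pr\{X_\nu=x\}\ge\nu^{-k/2}/C\qquad(x\in\Lambda,\ |x|\le R\sqrt\nu).$$

Since $M\cap V^\perp$ is rational, $\Gamma_F\cap\sqrt N\,\mathbb B$ contains at least $N^{(k-d)/2}/C$ points of $\Lambda$. Thus the events $A_\nu=\{X_\nu\in\Gamma_F\}$ satisfy (3.3) with $\rho_l=N^{-1/2}$. They satisfy (3.4) by (2.1), applied to the component in $V$. By Lemma 3.2 they occur infinitely often, so $F\subset L$. $\square$

**Remark.** For $f(\xi,x)=\sum_{i=1}^n|x_i-\xi^{(i)}|$, with independent fair bits $\xi^{(i)}$, the optimal set is the unit cube and $L$ is the union of its faces of dimension at most two. Rationality cannot be dropped from the last assertion of the theorem. Take $f(\xi,x)=\max\{x-\xi,\sqrt2(\xi-x)\}$, with $\xi\in\{0,1\}$ and $P\{\xi=0\}=\sqrt2\,P\{\xi=1\}$. Then $S=[0,1]$, but the sample slope on $S$ never vanishes, and $L=\{0,1\}$.

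## References.

[1] G. Alberti, L. Ambrosio and P. Cannarsa, "On the singularities of convex functions", *Manuscripta Mathematica* **76** (1992) 421–435.

[2] Z. Artstein and R.J-B Wets, "Consistency of minimizers and the SLLN for stochastic programs", *Journal of Convex Analysis* **2** (1995) 1–17.

[3] M. Blanchard and A.Q. Jaffe, "Fréchet mean set estimation in the Hausdorff metric, via relaxation", *Bernoulli* **31** (2025) 432–456.

[4] A. Dvoretzky and P. Erdős, "Some problems on random walk in space", in *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951, pp. 353–367.

[5] C.G. Esseen, "On the concentration function of a sum of independent random variables", *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **9** (1968) 290–308.

[6] S.N. Evans and A.Q. Jaffe, "Limit theorems for Fréchet mean sets", *Bernoulli* **30** (2024) 419–447.

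[7] D. Feldman and H.G. Tucker, "Estimation of non-unique quantiles", *Annals of Mathematical Statistics* **37** (1966) 451–457.

[8] C. Hess, "Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator", *Annals of Statistics* **24** (1996) 1298–1315.

[9] K. Itô and H.P. McKean, "Potentials and the random walk", *Illinois Journal of Mathematics* **4** (1960) 119–132.

[10] A.J. King and R.J-B Wets, "Epi-consistency of convex stochastic programs", *Stochastics and Stochastics Reports* **34** (1991) 83–92.

[11] M. Klatt, A. Munk and Y. Zemel, "Limit laws for empirical optimal solutions in stochastic linear programs", arXiv:2007.13473, 2020.

[12] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[13] R.T. Rockafellar and R.J-B Wets, "On the interchange of subdifferentiation and conditional expectation for convex functionals", *Stochastics* **7** (1982) 173–182.

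[14] R.T. Rockafellar and R.J-B Wets, *Variational Analysis*, Springer-Verlag, 1998.

[15] A. Shapiro, "Asymptotic analysis of stochastic programs", *Annals of Operations Research* **30** (1991) 169–186.

[16] A. Shapiro and T. Homem-de-Mello, "On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs", *SIAM Journal on Optimization* **11** (2000) 70–86.

[17] F. Spitzer, *Principles of Random Walk*, second edition, Springer-Verlag, 1976.

[18] J. Takeuchi, "On the sample paths of the symmetric stable processes in spaces", *Journal of the Mathematical Society of Japan* **16** (1964) 109–127.
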